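# Hard Instances for Hybrid Algorithms for the Unbounded Knapsack Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hybrid solvers for the Unbounded Knapsack Problem (UKP) combine dynamic programming, dominance relations, branching and bounds. We prove two unconditional lower bounds in a model of such solvers that works with the original $n$ variables. Every dominance relation is free, and one bounding step may exactly solve a relaxation that keeps $k$ arbitrary integer linear forms integral. First, we give a generator whose instances need $2^{n/12}$ steps with high probability, for $k\le n/100$, however subproblems are stored and combined. Second, instances with independent uniform weights and a prescribed capacity need, with high probability, search trees with $2^{\Omega(\sqrt n/\log^3 n)}$ leaves, for $k\le n/\log n$. Both families have weights of $\Theta(n^2)$ bits and profits close to the weights. Both yield subset-sum, strongly correlated and SAW instances.

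*Key words:* Knapsack problem, Integer Programming, Branch and Bound, Dynamic programming, Dominance, Lower bounds

## 1 Introduction

An instance of UKP consists of an integer capacity $c>0$ and $n$ item types, with integer weights $w_i>0$ and profits $p_i>0$. The goal is to compute

$$f=\max\{px : wx\le c,\ x\in\mathbb Z^n_+\}.\tag{1}$$

Poirriez, Yanev and Andonov [15] added bounds and a branch-and-bound (*B&B*) phase to the sparse dynamic programming (DP) of [2]. Their solver, EDUK2, disposed of most instances then considered difficult, and they asked whether hard UKP instances really exist. Experiments cannot settle this question, because an instance that defeats today's rules may yield to a new bound or dominance relation.

In this paper we build instances that are hard for a whole class of rules, including rules not yet proposed. The class contains all dominance relations given by integer exchanges, branching on arbitrary integer forms, all split cuts, and the exact solution of cores with up to $n/100$ items. Any solver built from these rules needs $2^{n/12}$ steps, even with unlimited memory (Theorem 1). For solvers organized as search trees, uniformly random weights already force $2^{\Omega(\sqrt n/\log^3 n)}$ steps (Theorem 2). These are bounds in the model of Section 2, which excludes auxiliary integer variables. They are not bounds for arbitrary algorithms.

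Chvátal [5] proved exponential bounds for the 0/1 problem against variable branching combined with DP, and Jukna and Schnitger [12] extended his model. UKP instances hard for variable branching appear in [1,4], but such decomposable instances can become easy under more general branching [14].

For general branching, the exponential bounds of [6,8] use exponentially many constraints or continuous variables. Gläser and Pfetsch [10] obtained $2^{\Omega(n^{1/6-\varepsilon})}$ for search trees on pure integer programs of polynomial size. With unlimited memory, a bound $2^{L^{\Omega(1)}}$ was recently proved for certain systems of size $L$ with unbounded integer variables [9]. Neither [9] nor [10] allows dominance relations or exact bounds of linear dimension. Our first construction borrows from Dash et al. [7] the idea of counting the split sets needed to cover differently oriented pieces placed over 0/1 points.

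Section 2 describes the model. Section 3 presents the new class of instances, and Section 4 treats uniformly random weights. Section 5 concludes. Logarithms are in base 2, and $n$ is assumed sufficiently large.

## 2 A summary of the pruning rules

To prove that $f$ is optimal, a solver must exclude every point of

$$K=\{x\in\mathbb R^n_+ : wx\le c,\ px>f\}.$$

It has two kinds of rules.

(1) *Dominances.* A point $x\in K$ is **dominated** if there is a nonzero $\ell\in\mathbb Z^n$ with

$$x+\ell\ge0,\qquad w(x+\ell)\le c,\qquad p\ell\ge0.$$

Multiple, modular, collective and threshold dominance [2,15] discard only such points. So does a DP that drops a partial solution $a$ in favor of one, $a'$, that is no heavier and no less profitable: take $\ell=a'-a$.

(2) *Bounds.* A convex set $Z\subseteq K$ is **fathomed with rank $k$** if there is an integer matrix $Y$ with $k$ rows such that $Yx\notin\mathbb Z^k$ for all $x\in Z$. The entries of $Y$ are unrestricted. The usual steps are special cases.

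- *Branching.* The disjunction $yx\le\beta$ or $yx\ge\beta+1$ removes the part of $K$ where $\beta<yx<\beta+1$. This has rank one.
- *Cuts.* The part removed by a Chvátal–Gomory or split cut has rank one. For example, the bound $U_b^*$ of [15] follows from the cut $\sum_i\lfloor w_i/w_b\rfloor x_i\le\lfloor c/w_b\rfloor$.
- *Exact subproblems.* Solving a core of $k$ items, or a mixed-integer relaxation with $k$ integer variables in any lattice basis, fathoms a set with rank $k$.

**Definition 1** *A **certificate of rank $k$** is a family of convex sets, each fathomed with rank $k$, that covers all undominated points of $K$. Its size is the number of sets.*

*A **tree certificate of rank $k$** is a binary tree that recursively splits $K$ by arbitrary halfspaces, open or closed, and their complements. The cell of each leaf must be fathomed with rank $k$ or consist of dominated points. Its size is the number of leaves.*

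**Remark 1** A certificate counts only the uses of integrality. An undominated point outside all its sets satisfies every disjunction and cut that was used, and hence everything deduced from them over the reals. Storing and combining subproblems is therefore free.

Tree certificates describe branch-and-cut. They also describe a forward DP with states fathomed by bounds. Extending a state by one item is a branching, and a discarded state is a leaf.

Our instances have no integer point on the facet $\Delta=\{x\in\mathbb R^n_+:wx=c\}$. Their profits may be any numbers satisfying

$$|p_i-w_i|\le \frac{w_i}{4c}\quad\text{for all } i.\tag{2}$$

This includes the subset-sum case $p=w$. For an integer $\alpha\ne0$, multiplying $w$ and $c$ by $4c|\alpha|$ and setting $p_i=w_i+\alpha$ gives a rescaled instance of the same kind. It is strongly correlated, and for $\alpha>0$ it belongs to the SAW class of [15].

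**Lemma 1** *Suppose that $\Delta\cap\mathbb Z^n=\emptyset$ and that (2) holds. Then $\Delta\subseteq K$, and $x\in\Delta$ is dominated only if $x+\ell\in\Delta$ for a nonzero $\ell\in\mathbb Z^n$.*

**Proof:** Every $x\ge0$ with $wx\le c$ satisfies $|px-wx|\le1/4$. Thus $f\le c-3/4$, while $px\ge c-1/4$ on $\Delta$. If $x\in\Delta$ is dominated through $\ell$, then $c-1/2\le w(x+\ell)\le c$. The integer $w\ell$ must be zero. ∎

We use four known facts. The *width* of a linear form on a set is the difference between its supremum and its infimum there.

**(F1)** [13] If a convex body in $\mathbb R^k$ has no interior integer point, some nonzero integer form has width $O(k^2)$ on it.

**(F2)** [16, Theorem 3] There is a constant $C_0$ with the following property. Let $P\subset\mathbb R^i$ be a convex body. Suppose that $\operatorname{vol}\pi(P)\ge V^{i'}$ for every linear map $\pi:\mathbb R^i\to\mathbb R^{i'}$ with $i'\ge 1$ and $\pi(\mathbb Z^i)=\mathbb Z^{i'}$. Then, for $\delta\ge C_0\log^3(2i)/V$, every translate of $\delta P$ contains an integer point.

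**(F3)** [11] A closed halfspace containing the centroid of a convex body contains at least $1/e$ of its volume.

**(F4)** [3,18] A section of the unit cube of codimension $r$ has volume at most $2^{r/2}$. A section through its center has volume at least 1.

## 3 A new class of hard UKP instances

The items come in pairs of almost equal weights, and an exact filling can use only one fifth of the pairs. Each choice of pairs fails for an arithmetic reason. We show that a single bound can detect this for only a few choices.

**Listing 1.** Generating an instance, for $n$ a multiple of 10

- **step 1** Set $m=n/2$, $h=m/5$, $N=2^{200m}$, $G=(2^mN)^{2h}$ and $L=3mGN$.
- **step 2** Choose distinct primes $N_1,\dots,N_m\in(N,2N]$. Let $\Pi$ be their product.
- **step 3** Choose primes $g_1,\dots,g_m\in(G,2G]$ independently and uniformly.
- **step 4** Set $w_{m+i}=L\Pi/N_i$ and $w_i=w_{m+i}+g_i$ for $i\le m$. Set $c=hL\Pi+GN$.

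**Theorem 1** *With probability $1-o(1)$, the instance of Listing 1 has the following property. For all profits satisfying (2) and all $k\le n/100$, every certificate of rank $k$ has size at least $2^{n/12}$.*

Branching repeatedly on the directions given by (F1) always yields a certificate of size $n^{O(n)}$. The exponent in Theorem 1 is therefore optimal up to a factor $O(\log n)$.

We first isolate what is needed from the random choice. Set $\rho=2^{2m}/N$.

**Lemma 2** *With probability $1-o(1)$:*

*(a) no nonzero $z\in\mathbb Z^m$ with $\|z\|_\infty\le mN$ and at most $2h$ nonzero entries satisfies $gz\in\{0,GN\}$;*

*(b) if $|J|\ge0.41m$, $y\in\mathbb Z^J$, $t\in\mathbb R$ and $|y_i-tg_i|\le\rho$ for all $i\in J$, then $y$ is proportional to $(g_i)_{i\in J}$.*

**Proof:** Since $\log G=O(m^2)$, the interval $(G,2G]$ contains at least $G/m^3$ primes.

In (a) there are at most $2^m(3mN)^{2h}$ vectors, and each is bad with probability at most $2m^3/G$. The product tends to zero.

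For (b), fix $J$ and $i_0\in J$, and condition on $g_{i_0}$. After subtracting an integer multiple of $g$ from $y$, we may assume $0\le t<1$. Then $a=y_{i_0}$ lies in $\{0,\dots,2G\}$. Fix $a$ and put $t'=a/g_{i_0}$, so that $|t-t'|\le\rho/G$. All points $(g_i,y_i)$ lie in the parallelogram

$$\{(\xi,\eta):|\xi|\le2G,\ |\eta-t'\xi|\le3\rho\},$$

which has area $24\rho G$.

If its integer points are collinear, their line contains the origin, and $y$ is proportional to $g$. Otherwise Pick's formula bounds their number by $48\rho G+2$. Each $g_i$ with $i\ne i_0$ is then the first coordinate of such a point with probability at most $50m^3\rho\le2^{-197m}$, independently. As $G=2^{80.4m^2}$, the failure probability is at most

$$2^m(2G+1)\,2^{-197m(0.41m-1)}=2^{-0.37m^2+O(m)}.\qquad∎$$

Assume (a) and (b) from now on. By (a), the primes $g_i$ are distinct. For $x\in\mathbb R^n$ and $i\le m$, write $z_i=x_i$ and $u_i=(x_i+x_{m+i})/N_i$. Then

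$$wx=L\sum_{i\le m}\frac{\Pi}{N_i}(x_i+x_{m+i})+gz=L\Pi\sum_{i\le m}u_i+gz.\tag{3}$$

For a set $A\subset\{1,\dots,m\}$ of size $h$, let $F_A$ consist of the points $x$ such that $u$ is the indicator vector of $A$, and $z$ is nonnegative, vanishes outside $A$ and satisfies $gz=GN$. These conditions imply $z_i<N_i$. Hence $F_A$ is a simplex of dimension $h-1$ contained in $\Delta$.

**Lemma 3** *The facet $\Delta$ has no integer point. Under (2), no point in the relative interior of any $F_A$ is dominated.*

**Proof:** On $\Delta$, relation (3) gives $\sum u_i\le h+1$. Hence $\sum z_i\le mN$ and $0\le gz<L$.

Let $x\in\Delta$ be integral. Reducing (3) modulo $L$ gives $gz=GN$, and therefore $\sum_i(\Pi/N_i)(x_i+x_{m+i})=h\Pi$. Reducing this modulo $N_i$ shows that each $u_i$ is an integer. Since $\sum u_i=h$, the vector $z$ has at most $h$ nonzero entries. This contradicts (a).

Next let $x$ be in the relative interior of $F_A$, and let $x'=x+\ell\in\Delta$ with $\ell$ integral. The same two reductions, applied to $w\ell=0$, show that $gz'=gz$ and that $u'$ is a nonnegative integer vector of sum $h$. Thus $z'-z$ has at most $2h$ nonzero entries, and (a) gives $z'=z$.

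For $i\in A$ we now have $z'_i>0$, so $u'_i\ge1$. Hence $u'=u$ and $\ell=0$. Lemma 1 completes the proof. ∎

**Proof of Theorem 1:** Consider a certificate of size $S$. We may assume $S\le2^m$. By Lemma 3, we can assign each $A$ to a set $Z$ of the certificate that contains at least $1/S$ of the volume of $F_A$. Fix $Z$ and its matrix $Y$. We bound the number of sets $A$ assigned to $Z$.

For an integer form $y$, put $\bar y_i=y_i-y_{m+i}$. On $F_A$ we have

$$yx=\sum_{i\in A}\bar y_iz_i+\sum_{i\in A}y_{m+i}N_i.$$

The vertices of $F_A$ have $z=(GN/g_i)e_i$ with $i\in A$. The width of $y$ on $F_A$ is thus

$$GN\max_{i,j\in A}\left|\frac{\bar y_i}{g_i}-\frac{\bar y_j}{g_j}\right|.\tag{4}$$

If it vanishes, the common ratio $\bar y_i/g_i$ is an integer, because the $g_i$ are distinct primes. So an integer form that is constant on $F_A$ takes an integer value there.

*Each assigned simplex has a thin direction.* Let $A$ be assigned to $Z$. After a unimodular row transformation, $Y$ consists of some rows that are constant on $F_A$ and a matrix $Y'$, of which no nonzero integer row combination is constant on $F_A$. The constant rows take integer values. Hence $Y'$ is nonempty and $Y'(Z\cap F_A)$ has no integer point.

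This image is full-dimensional, because $F_A$ is rational and $Z\cap F_A$ has positive volume. By (F1), some integer combination $y$ of the rows of $Y$ is nonconstant on $F_A$ and has width $O(k^2)$ on $Z\cap F_A$.

A slab of relative width $\tau$ contains at most a fraction $d\tau$ of a $d$-dimensional convex body, as one sees from the two cones over a largest parallel section. Consequently,

$$y\text{ has width at most }O(k^2hS)\le m^42^m\text{ on }F_A.\tag{5}$$

*Grouping the simplices.* Let $Y_i$ denote the $i$-th column of $Y$, and put $P_i=(Y_i-Y_{m+i})/g_i\in\mathbb R^k$. For each $A$ assigned to $Z$, choose $B\subseteq A$ such that $(P_j)_{j\in B}$ spans a simplex of maximum volume in the affine hull of $(P_i)_{i\in A}$. Then $|B|\le k+1$. By Cramer's rule, every $P_i$ with $i\in A$ is an affine combination of $(P_j)_{j\in B}$ with coefficients in $[-1,1]$.

Consider all sets $A$ that receive the same $B$, and let $J$ be their union. Take one of them, together with its form $y$ from (5). Choose $i_0\in B$ and put $t=\bar y_{i_0}/g_{i_0}$.

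The ratio $\bar y_i/g_i$ is a fixed linear function of $P_i$. Applying (4) and (5) to the indices of $B$, and then the affine combinations above, gives for all $i\in J$

$$|\bar y_i-tg_i|\le 2G\cdot k\cdot\frac{m^42^m}{GN}\le\rho .$$

If $|J|\ge0.41m$, then (b) makes $y$ constant on $F_A$, which is a contradiction. Thus $|J|<0.41m$, and the group contains at most $2^{0.41m}$ sets.

*Counting.* We have $k\le m/50$. The binary entropy exceeds $0.721$ at $1/5$ and is below $0.142$ at $1/50$. Therefore

$$S\ \ge\ \binom m{m/5}\Big/\Big(2^{0.41m}\sum_{i\le k+1}\binom mi\Big)\ \ge\ 2^{0.169m}\ \ge\ 2^{n/12}.\qquad∎$$

## 4 Are random UKP instances hard?

The instances of Listing 1 have a special structure. For search trees, none is needed. Set

$$s=2^{4n},\qquad M=(20s)^n,\qquad c=nsM,\tag{6}$$

and choose the weights independently and uniformly among the integers of $(M,2M]$.

**Theorem 2** *With probability $1-o(1)$, this instance has the following property. For all profits satisfying (2) and all $k\le n/\log n$, every tree certificate of rank $k$ has size $2^{\Omega(\sqrt n/\log^3n)}$.*

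The proof maintains a convex subset of $\Delta$ that is too large to be fathomed. It repeatedly halves the number of leaves that this subset meets. Throughout, $\kappa=2\lfloor n/\log n\rfloor$.

### 4.1 Properties of random weights

A sublattice of $\mathbb Z^n$ is *primitive* if it contains every integer point of its span. Part (c) below counts such lattices along flags, in the spirit of Schmidt [17].

**Lemma 4** *There is a constant $\gamma>0$ such that, with probability $1-o(1)$:*

*(a) $\gcd(w_1,\dots,w_n)=1$;*

*(b) no nonzero $\ell\in\mathbb Z^n$ with $\|\ell\|_1\le2ns$ satisfies $w\ell\in\{0,c\}$;*

*(c) for $1\le j\le\kappa$, every lattice $\Gamma\subset\mathbb Z^n$ of rank $j+1$ that contains $w$ satisfies $\det\Gamma\ge\|w\|_2\lambda^j$, where $\lambda=\gamma\sqrt n/s$.*

**Proof:** Statement (a) fails with probability at most $\sum_{d=2}^{2M}(\lceil M/d\rceil/M)^n=o(1)$. In (b) there are at most $2^n\binom{2ns+n}{n}\le(12s)^n$ vectors, each bad with probability at most $2/M$.

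For (c), fix $j$ and put $r=j+1$, $R=2M\sqrt n$ and $D_*=R\lambda^j$. Note that $\|w\|_2\le R$, that $r\log n=O(n)$, and that $D_*\ge s^{n/2}=2^{2n^2}$. It suffices to bound the probability that $w$ lies in a primitive lattice $\Gamma$ of rank $r$ and determinant $D\le D_*$. The constants implied below do not depend on $\gamma$.

Build primitive sublattices $0=\Gamma_0\subset\dots\subset\Gamma_r=\Gamma$ by always taking an extension of the next rank with least determinant. Put $b_i=\det\Gamma_i/\det\Gamma_{i-1}$. This is Korkine–Zolotarev reduction, whose standard inequalities give

$$b_1\ge1,\qquad b_{i+1}\ge b_i/2,\qquad b_i^{\,r-i+1}\le r^{r/2}\,b_i\cdots b_r.\tag{7}$$

In particular, $2^{-r}\le b_i\le2^{rj}D_*\le R$. Hence $\Gamma$ has at most $\prod_i(1+2R/b_i)\le(3R)^r/D$ points of norm at most $R$. It contains $w$ with probability at most $(3R)^r/(DM^n)$.

Sort the lattices into $2^{O(rn)}$ classes by the values $\lfloor\log b_i\rfloor$, and let $(b_i)$ belong to one member of a class. Given $\Gamma_{i-1}$, the lattice $\Gamma_i$ is determined by a vector of length at most $2b_i$ in the projection of $\mathbb Z^n$ orthogonal to $\Gamma_{i-1}$. That projection has dimension $n-i+1\ge n/2$, determinant $1/\det\Gamma_{i-1}$ and covering radius at most $\sqrt n$.

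Put $b_i^+=\max\{b_i,\sqrt n\}$. Counting these vectors by volume bounds the size of the class by

$$2^{O(rn)}\prod_{i=1}^r b_1\cdots b_{i-1}\Big(\frac{b_i^+}{\sqrt n}\Big)^{n-i+1}\le\ 2^{O(rn)}\,n^{-rn/2}D^n\prod_{i=1}^rq_i,$$

where

$$q_i=\Big(\frac{b_i^+}{b_i}\Big)^n\frac{b_i^{\,r-i+1}}{b_i\cdots b_r}.$$

If $b_i\ge\sqrt n$, then $q_i\le r^{r/2}=2^{O(n)}$. Otherwise (7) shows that $b_1,\dots,b_i$ and $\sqrt n/b_i$ are all at most $2^n$, so $q_i\le2^{2n^2}/D$. In both cases $q_i\le2^{O(n)}D_*/D$.

Summing over the classes and using $D\le D_*$, we bound the failure probability for this $j$ by

$$2^{O(rn)}n^{-rn/2}D_*^{\,n-1}R^rM^{-n}\le2^{O(jn)}\big(n^{-n/2}M\lambda^{n-1}\big)^j\le2^{O(jn)}\gamma^{\,j(n-1)}.$$

For small $\gamma$ this is at most $2^{-jn}$. Summing over $j$ proves (c). ∎

Assume these properties from now on. Points of $\Delta$ satisfy $\|x\|_1\le ns$. By (b) and Lemma 1, $\Delta$ lies in $K$ and has no dominated point.

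Let $H=\{x:wx=c\}$ and $d=n-1$. A *flat* is an affine subspace of $H$ whose direction space is spanned by integer vectors. Its codimension is taken in $H$. It is *integral* if it contains an integer point, as $H$ does by (a).

On each flat, let $\nu$ be the volume normalized so that the lattice of integer vectors parallel to the flat has determinant 1. For a flat $F$, the quantity $\nu(Q\cap F)$ is always measured in $F$.

Put $\sigma=2c/\sum_i w_i\ge s$ and $Q_0=[0,\sigma]^n\cap H\subseteq\Delta$. This is a central section of the cube, so $\nu(Q_0)\ge\sigma^{n-1}/\|w\|_2$ by (F4).

Let $F$ be a flat of codimension $j$, with $1\le j\le\kappa$. The integer vectors orthogonal to $F$ form a primitive lattice of rank $j+1$ containing $w$. It has the same determinant as the lattice parallel to $F$. Thus (c) and (F4) give

$$\nu(Q_0\cap F)\le\Lambda^{-j}\nu(Q_0),\qquad\text{where }\Lambda=\gamma\sqrt n/2.\tag{8}$$

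### 4.2 Main components of the proof

Set $W=\Lambda/4$ and $\varepsilon=4eC_0\log^3(2n)/W$, which is at most $1/4$.

**Definition 2** *A compact convex set $Q$ is **wide** if its affine hull is an integral flat of some codimension $j\le\kappa$, and*

$$\nu(Q\cap F)\le(2/W)^i\,\nu(Q)$$

*for every flat $F\subseteq\operatorname{aff}Q$ of codimension $j+i\le\kappa$. Its potential is $\Psi(Q)=W^j\nu(Q)$.*

By (8), $Q_0$ is wide.

**Lemma 5** *Let $Q$ be wide, and let $T\subseteq Q$ be compact and convex with $\nu(T)\ge\nu(Q)/e$. Let $F\subseteq\operatorname{aff}Q$ be a flat of codimension at most $\kappa$. For $\delta\ge\varepsilon/2$, every translate of $\delta T$ in $\operatorname{aff}Q$ meets an integral translate of $F$.*

**Proof:** There is nothing to prove if $F=\operatorname{aff}Q$. Otherwise, let $\pi:\operatorname{aff}Q\to\mathbb R^i$ be an affine map whose fibers are the translates of $F$ and which sends the integer points onto $\mathbb Z^i$.

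Let $\pi'$ be a linear map with $\pi'(\mathbb Z^i)=\mathbb Z^{i'}$. The fibers of $\pi'\pi$ are flats to which Definition 2 applies. By Fubini's theorem,

$$\operatorname{vol}\pi'\pi(T)\ge\frac{\nu(T)}{(2/W)^{i'}\nu(Q)}\ge\Big(\frac W{2e}\Big)^{i'}.$$

Now apply (F2) to $\pi(T)$ with $V=W/(2e)$. ∎

The next lemma handles many halfspaces at once. The amount of shrinking does not depend on their number.

**Lemma 6** *Let $Q$ be wide, and let $H_1,H_2,\dots$ be at most $S$ halfspaces. There is a wide set $Q'\subseteq Q$ that is either contained in one $H_i$ or disjoint from all of them. Moreover, for some $\alpha\in[(1-\varepsilon)^2,1]$, the set $Q'$ lies in a translate of $\alpha Q$ and*

$$\Psi(Q')\ge\alpha^d\,\Psi(Q)/(3S).$$

**Proof:** Let $o$ be the centroid of $Q$. Put $\varphi(x)=(1-\varepsilon)x+\varepsilon o$ and $C_i=\{x\in Q:\varphi(x)\in H_i\}$. We define compact convex sets $C,T\subseteq Q$ and a map $\psi$ in two cases.

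**Case $\nu(C_i)\ge\nu(Q)/(2S)$ for some $i$:** write $H_i$ as $\{ax>\beta\}$ or $\{ax\ge\beta\}$. Choose $C\subseteq C_i$ with $\nu(C)\ge\nu(Q)/(3S)$. Put

$$T=\{v\in Q:av\ge ao\},\qquad\psi(x,v)=(1-\varepsilon)x+\varepsilon v,\qquad\alpha=1-\varepsilon.$$

By (F3), $\nu(T)\ge\nu(Q)/e$. Since $a\psi(x,v)\ge a\varphi(x)$ for $v\in T$, we have $\psi(C,T)\subseteq Q\cap H_i$.

**Case $\nu(C_i)<\nu(Q)/(2S)$ for all $i$:** the set $Q\setminus\bigcup_iC_i$ is convex and has at least half the volume of $Q$. Choose $C=T$ inside it with $\nu(C)\ge\nu(Q)/e$. Put

$$\psi(x,v)=\varphi\big((1-\varepsilon)x+\varepsilon v\big),\qquad\alpha=(1-\varepsilon)^2.$$

Then $\psi(C,T)=\varphi(C)$ lies in $Q$ and meets no $H_i$.

In both cases, choose a flat $F\subseteq\operatorname{aff}Q$ of codimension at most $\kappa$ that maximizes $W^{\operatorname{codim}F}\nu(C\cap F)$. The maximum exists: only finitely many directions have determinant below a given value, and the volume of parallel sections of $C$ is upper semicontinuous. Comparison with $F=\operatorname{aff}Q$ shows that the maximum is at least $\Psi(Q)/(3S)$.

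Fix $x_0\in F$. The set $\psi(x_0,T)$ is a translate of $\delta T$ with $\delta\ge\varepsilon/2$. By Lemma 5, the flat $\psi(F,v)$ is integral for some $v\in T$.

Take $Q'=\psi(C\cap F,v)$, which is a translate of $\alpha(C\cap F)$. By maximality, each section of $Q'$ of relative codimension $i$ and total codimension at most $\kappa$ has volume at most $(\alpha W)^{-i}\nu(Q')$. Since $\alpha\ge1/2$, the set $Q'$ is wide. The remaining claims follow by scaling. ∎

We next follow the larger subtree at each node, a device also used in [10].

**Lemma 7** *Suppose that a wide set $Q\subseteq K$ meets exactly $S'\ge2$ leaf cells of a tree with $S$ leaves. At most two applications of Lemma 6 give a wide subset that meets at most $S'/2$ of them.*

**Proof:** Delete the leaves that miss $Q$ and contract the nodes with one child. From the root, always move to the child with more leaves. Let $H_1,\dots,H_q$ be the halfspaces leading off this path, and let $S_i\le S'/2$ count the leaves of the subtree entered through $H_i$. Choose the largest $j\le q$ with $S_1+\dots+S_{j-1}\le S'/2$. At most $S'/2$ leaves lie beyond the first $j$ subtrees.

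Apply Lemma 6 to $H_1,\dots,H_{j-1}$. If the resulting set lies in one of them, it meets only the first $j-1$ subtrees. Otherwise it avoids them all, and we apply Lemma 6 to $H_j$. The new set meets either only the $j$-th subtree or only the leaves beyond it. ∎

**Proof of Theorem 2:** Suppose that a tree certificate of rank $k\le\kappa/2$ has $S$ leaves, with $\log S\le1/(8\varepsilon)$. Start from $Q_0$ and use Lemma 7 repeatedly. After $t\le2\log S$ applications of Lemma 6, we reach a wide set $Q$ contained in one leaf cell.

This set lies in a translate of $\theta Q_0$ for some $\theta\ge(1-\varepsilon)^{2t}\ge1/2$, and

$$\Psi(Q)\ge\theta^d(3S)^{-t}\nu(Q_0).$$

Let $j$ be its codimension. By (8),

$$\Psi(Q)\le W^j\theta^{d-j}\Lambda^{-j}\nu(Q_0)\le\theta^d\,2^{-j}\nu(Q_0).$$

Hence $j\le t\log(3S)=O(n/\log^6n)$, which is at most $\kappa/2$.

The points of $Q$ are undominated, so its leaf is fathomed by some matrix $Y$. A fiber of $Y$ in $\operatorname{aff}Q$ is a flat of codimension at most $j+k\le\kappa$. By Lemma 5 with $T=Q$ and $\delta=1$, some $x\in Q$ lies in an integral fiber. Then $Yx\in\mathbb Z^k$, which is a contradiction. Therefore $\log S>1/(8\varepsilon)=\Omega(\sqrt n/\log^3n)$. ∎

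## 5 Conclusion

Hard UKP instances exist for every solver described by Definition 1, even among strongly correlated and SAW instances. On the instances of Listing 1, no further dominance relation, branching direction or bound of rank at most $n/100$ can avoid exponentially many steps, whatever memory is available. For search trees, independent uniform weights of the size given in (6) already force $2^{\Omega(\sqrt n/\log^3n)}$ steps.

The results have three limits. Theorem 2 does not cover the unrestricted reuse of subproblems allowed in Theorem 1, and its exponent is not claimed to be optimal. Both theorems use weights of $\Theta(n^2)$ bits and are asymptotic. Finally, the model does not include auxiliary integer variables, such as binary expansions of the multiplicities, and a bound reused after an integer translation is counted again.
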